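# On Convergence of Approximate Iterative Proportional Fitting without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) computes Schrödinger bridges by alternating projections. It can need order $1/\varepsilon$ iterations for a small regularizer $\varepsilon$, and at $\varepsilon=0$ it stops moving after one iteration. We show that approximate projections can remove this obstruction. Replace each marginal, at each iteration, by $n$ fresh samples. For a smooth transport problem on a closed $d$-dimensional manifold and small $\varepsilon+n^{-2/d}$, the iterates are uniformly close to the Kantorovich potential after $\widetilde O(1/(\varepsilon+n^{-2/d}))$ iterations. This count is sharp up to logarithms and includes $\varepsilon=0$. Thus alternating hard $c$-transforms on fresh samples solves unregularized optimal transport as $n\to\infty$, although the same iteration fails on the exact marginals and on a fixed sample. We also obtain a dual error floor that is polynomially small in $n$, uniformly over $\varepsilon\in[0,1]$.

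## 1. Introduction

Schrödinger bridge models are trained by IPF, also called Sinkhorn's algorithm, with projections that are never exact (De Bortoli et al., 2021; Chen et al., 2023). Deng et al. (2023) formalized this as approximate IPF (aIPF), in which every iteration uses its own approximations of the marginals. For a bounded cost $c$ and small score errors, they obtain the rate $1-e^{-24\|c\|_\infty/\varepsilon}$ up to an error floor. They also point to a trade-off: efficient transport calls for a small $\varepsilon$, and fast convergence for a large one.

Sharper analyses retain this trade-off. Under convexity-type assumptions, exact IPF contracts at a rate polynomial in $\varepsilon$ (Chizat et al., 2024; Chiarini et al., 2024). Berman (2020) showed that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations approximate smooth Kantorovich potentials, on fixed point clouds that resolve the scale $\sqrt\varepsilon$. Belomestny (2026) gives conditions for statistical errors polynomial in $1/\varepsilon$. The closest work is that of Mensch & Peyré (2020), who introduced IPF with fresh empirical marginals for $\varepsilon>0$ as *randomized Sinkhorn*. They proved convergence in law to a stationary distribution, and gave error bounds for a damped variant with constants exponential in $1/\varepsilon$. None of these results covers $\varepsilon=0$.

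At $\varepsilon=0$, no argument that compares aIPF with exact IPF can succeed, because exact IPF does not converge to the optimum. We prove that aIPF with fresh samples nevertheless approaches it. The sampling errors have a systematic part that pushes the potential toward the solution, at roughly the speed given by a regularizer of size $n^{-2/d}$.

## 2. Preliminaries

### 2.1. Schrödinger Bridge Problem

A Schrödinger bridge minimizes relative entropy to a reference path measure, given the endpoint laws $\mu$ and $\nu$. Conditioning on the endpoints reduces it to entropic optimal transport (Léonard, 2014):

$$\inf_{\pi\in\Pi(\mu,\nu)}\iint c\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).\tag{1}$$

Here $\Pi(\mu,\nu)$ is the set of couplings. Both marginals live on a compact space $M$. We allow $\varepsilon=0$, which is the Kantorovich problem, and write $\operatorname{osc}f=\max f-\min f$.

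## 3. From Entropic Optimal Transport to Resampled Projections

### 3.1. Duality and $c$-transforms

For a finite nonzero measure $\alpha$, define

$$S_\alpha f(y)=\begin{cases}-\varepsilon\log\int e^{(f(x)-c(x,y))/\varepsilon}\,\alpha(\mathrm dx),&\varepsilon>0,\\ \min_{x\in\operatorname{supp}\alpha}\{c(x,y)-f(x)\},&\varepsilon=0.\end{cases}\tag{2}$$

The same symbol denotes the transform in the other variable. The $c$-transform $f^c(y)=\min_{x\in M}\{c(x,y)-f(x)\}$ satisfies $f^{ccc}=f^c$. Three properties follow directly from (2).

- **(S1)** $S_\alpha$ reverses order and $S_\alpha(f+t)=S_\alpha f-t$, so it is nonexpansive in the sup norm. Its output inherits the Lipschitz constant of $c$.
- **(S2)** Enlarging $\alpha$ lowers $S_\alpha f$.
- **(S3)** $S_\beta S_\alpha$ is unchanged when $\alpha$ and $\beta$ are multiplied by the same constant.

The semi-dual objective of (1) and its gap are

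$$J_\varepsilon(f)=\mu(f)+\nu(S_\mu f),\qquad \mathrm{Gap}_\varepsilon(f)=\sup J_\varepsilon-J_\varepsilon(f).$$

For $\varepsilon>0$, we have $J_\varepsilon(f)=\varepsilon\max_\psi G(f/\varepsilon,\psi)$, where $G$ is the dual objective of Deng et al. (2023). Exact IPF is the iteration $f_{k+1}=S_\nu S_\mu f_k$.

### 3.2. Approximate IPF with fresh samples

**Algorithm 1** (One iteration of resampled aIPF). Independently of the past, draw independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. Let $\mu_k,\nu_k$ be the empirical measures of these two batches, and set

$$g_k=S_{\mu_k}f_k,\qquad f_{k+1}=S_{\nu_k}g_k.\tag{3}$$

An iteration takes $O(n)$ memory and $O(n^2)$ cost evaluations. At $\varepsilon=0$ it has no weights and no step size:

$$g_k(y)=\min_i\{c(x_i,y)-f_k(x_i)\},\qquad f_{k+1}(x)=\min_j\{c(x,y_j)-g_k(y_j)\}.\tag{4}$$

## 4. Convergence of Approximate IPF with Vanishing Regularization

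**Assumption A1** (Bounded cost). *$M$ is a closed connected Riemannian manifold of dimension $d\ge1$, and $c$ is Lipschitz on $M\times M$.*

**Assumption A2** (Smooth marginals). *$\mu$ and $\nu$ have smooth positive densities, denoted by the same letters.*

**Assumption A3** (Smooth optimal map). *There are smooth functions $f_\star,g_\star$, a diffeomorphism $\Theta$ with $\Theta_\#\mu=\nu$, and $\kappa>0$ such that $c$ is smooth near the graph of $\Theta$ and*

$$c(x,y)-f_\star(x)-g_\star(y)\ge\kappa\operatorname{dist}(\Theta(x),y)^2,\tag{5}$$

*with equality when $y=\Theta(x)$.*

Thus $\Theta$ is the Monge map and $f_\star$ is the Kantorovich potential. For $c=\operatorname{dist}^2/2$ on a flat torus or on the sphere $\mathbb S^d$, A3 follows from A2. Indeed, the potentials are then smooth and $\Theta$ is a diffeomorphism avoiding the cut locus (Cordero-Erausquin, 1999; Loeper, 2011). The left side of (5) vanishes only on the graph, where its Hessian in $x$ is the invertible matrix $-\nabla^2_{xy}c\,D\Theta$. Compactness gives (5).

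**Convergence mechanism and proof sketch.** A minimum over a sample exceeds the true minimum by roughly the squared local spacing. The two errors in (4) act on $f$ with opposite signs. They should balance when the two clouds, matched by the current map, have equal density, which is the Monge–Ampère equation. This is only a heuristic: the iterates are rough at the scale of the spacing, and the noise in one step is as large as the drift.

We first study Poisson clouds on a flat torus. With equal intensities, symmetry rules out a drift. A few extra points produce a strict gain everywhere (Lemma 1). A comparison inequality whose error does not grow with time (Lemma 5) turns these facts into a drift with very high probability (Lemma 2). We transfer that drift to $M$ (Lemma 3) and finish with a two-point barrier (Lemma 4).

Several tools have precedents. Adding extra points is the sprinkling method of percolation (Grimmett, 1999), and Lemma 5 is in the spirit of Maurey's (1991) property $(\tau)$. Testing a monotone scheme on smooth functions follows Barles & Souganidis (1991). Calder & Smart (2020) combined such tests with an affine-invariant Poisson model for convex hull peeling. Two-point barriers are standard for parabolic equations (Andrews & Clutterbuck, 2013).

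The relevant scale is

$$h=\varepsilon+n^{-2/d}.$$

In the following statements, A1–A3 hold and the constants depend only on $(M,c,\mu,\nu)$.

**Theorem 1.** *There is $C$ with the following property. Let $\delta\in(0,1/2]$, $\varepsilon\ge0$ and $h\le\delta^C$. For every continuous $f_0$ and every*

$$k\ge\frac1h\Big(\frac{\log(1/h)}{\delta}\Big)^C,$$

*Algorithm 1 satisfies $\operatorname{osc}(f_k-f_\star)\le\delta$ with probability at least $1-h^{10}$. If $\varepsilon=0$, then on the same event, for every $y$, any sample $x_i$ attaining $g_k(y)$ satisfies $\operatorname{dist}(\Theta(x_i),y)\le C\sqrt\delta$.*

The next result shows that the dependence on $h$ is sharp and that resampling is essential.

**Theorem 2.** *There are a smooth $f_0$ and constants $\delta_0,C>0$ such that $\operatorname{osc}(f_k-f_\star)\ge\delta_0$ in each of the following cases:*

1. *exact IPF, when $k\varepsilon\le1/C$;*
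2. *IPF that reuses one pair of batches, when $k\varepsilon\log n\le1/C$;*
3. *Algorithm 1, when $k\le h^{-1}\log^{-15}(1/h)$.*

*Cases 2 and 3 hold with probability at least $1-h^{10}$, provided $h\le1/C$.*

In particular, when $\varepsilon\ll n^{-2/d}$, resampling reduces the number of iterations by a factor $n^{-2/d}/\varepsilon$ relative to exact IPF, up to logarithms. We also obtain a bound on the dual gap in which $\varepsilon$ does not appear.

**Corollary 1.** *There are $a,C>0$ such that, for all $n\ge1$ and $k\ge Cn^{3/d}$,*

$$\sup_{\varepsilon\in[0,1]}\mathbb E\,\mathrm{Gap}_\varepsilon(f_k)\le Cn^{-a}.$$

## 5. Conclusions and Limitation

Errors in the marginals can drive the convergence of IPF. With fresh batches, the iteration count stays bounded as $\varepsilon\to0$, and the limiting algorithm recovers both the Kantorovich potential and the Monge map.

Our exponents depend on the dimension and are not optimized. In the regime studied by Berman (2020), his accuracy is better than ours, and we claim no saving in arithmetic over optimally tuned Sinkhorn. The proof needs a smooth optimal map and a space without boundary. It treats sampling errors in the static problem, and does not cover arbitrary errors of a learned score.

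## References

Andrews, B. and Clutterbuck, J. Sharp Modulus of Continuity for Parabolic Equations on Manifolds and Lower Bounds for the First Eigenvalue. *Analysis & PDE*, 2013.

Barles, G. and Souganidis, P. E. Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations. *Asymptotic Analysis*, 1991.

Belomestny, D. Uniform Statistical Convergence of Empirical Sinkhorn Potentials with Exponential and Polynomial Dependence on the Regularization Parameter. *arXiv:2608.29152*, 2026.

Berman, R. J. The Sinkhorn Algorithm, Parabolic Optimal Transport and Geometric Monge–Ampère Equations. *Numerische Mathematik*, 2020.

Calder, J. and Smart, C. K. The Limit Shape of Convex Hull Peeling. *Duke Mathematical Journal*, 2020.

Chen, Y., Deng, W., Fang, S., Li, F., Yang, N. T., Zhang, Y., Rasul, K., Zhe, S., Schneider, A., and Nevmyvaka, Y. Provably Convergent Schrödinger Bridge with Applications to Probabilistic Time Series Imputation. In *ICML*, 2023.

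Chiarini, A., Conforti, G., Greco, G., and Tamanini, L. A Semiconcavity Approach to Stability of Entropic Plans and Exponential Convergence of Sinkhorn's Algorithm. *arXiv:2412.09235*, 2024.

Chizat, L., Delalande, A., and Vaškevičius, T. Sharper Exponential Convergence Rates for Sinkhorn's Algorithm in Continuous Settings. *arXiv:2407.01202*, 2024.

Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.

De Bortoli, V., Thornton, J., Heng, J., and Doucet, A. Diffusion Schrödinger Bridge with Applications to Score-Based Generative Modeling. In *NeurIPS*, 2021.

Deng, W., Chen, Y., Yang, N. T., Du, H., Feng, Q., and Chen, R. T. Q. On Convergence of Approximate Schrödinger Bridge with Bounded Cost. In *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

Dvurechensky, P., Gasnikov, A., and Kroshnin, A. Computational Optimal Transport: Complexity by Accelerated Gradient Descent Is Better Than by Sinkhorn's Algorithm. In *ICML*, 2018.

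Grigor'yan, A. *Heat Kernel and Analysis on Manifolds*. AMS, 2009.

Grimmett, G. *Percolation*. Springer, second edition, 1999.

Léonard, C. A Survey of the Schrödinger Problem and Some of Its Connections with Optimal Transport. *Discrete and Continuous Dynamical Systems*, 2014.

Loeper, G. Regularity of Optimal Maps on the Sphere: The Quadratic Cost and the Reflector Antenna. *Archive for Rational Mechanics and Analysis*, 2011.

Maurey, B. Some Deviation Inequalities. *Geometric and Functional Analysis*, 1991.

Mensch, A. and Peyré, G. Online Sinkhorn: Optimal Transport Distances from Sample Streams. In *NeurIPS*, 2020.

## A. Proof of Convergence with Vanishing Regularization

Constants $C$ may change from line to line. In Lemmas 1 and 2 they depend only on $d$. Let $\ell$ be a sufficiently large integer, and set

$$L=\ell^{10},\qquad\Delta=\ell^{14},\qquad H=\ell^{17},\qquad N=\ell^{10d+5}.$$

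An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\ell^Ce^{-\ell}$. An intersection of $\ell^C$ such events also holds w.o.p.

At temperature $\tau\in[0,1]$, write $\operatorname{smin}_\alpha F=-\tau\log\int e^{-F/\tau}\mathrm d\alpha$, interpreted as the minimum over the support when $\tau=0$. If $|\alpha|$ is the total mass and $\alpha(E)>0$, then

$$\inf F-\tau\log|\alpha|\le\operatorname{smin}_\alpha F\le\sup_EF-\tau\log\alpha(E).\tag{6}$$

We also use a **deletion rule**: if $|\alpha|\le e^\ell$ and $F\ge\operatorname{smin}_\alpha F+H$ on $E$, then deleting $E$ raises the soft minimum by at most $e^{-\ell}$. Indeed, $E$ carries a fraction at most $e^{\ell-H}$ of the integral, and it contains no minimizer when $\tau=0$.

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$ and $q=\operatorname{dist}^2/2$. For a finite set $A\subset\mathbb T$, let $S_A$ be the transform (2) with cost $q$, temperature $\tau$ and counting measure on $A$. Call a function *admissible* if it is $\sqrt dL/2$-Lipschitz. Every transform is admissible.

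**Lemma 1.** *There is an integer $p=p(d)\ge1$ such that the following holds with $m=\ell^p$. Let $\tau\in[0,1]$, and let $A_j,A_j',B_j$ be independent Poisson processes on $\mathbb T$ with intensities in $[\ell^{-2},2\ell^4]$. From an admissible $f_0$, define $g_j=S_{A_j}f_j$ and $f_{j+1}=S_{B_j}g_j$. Define $g_j^+,f_j^+$ from the same $f_0$ with $A_j\cup A_j'$ in place of $A_j$. Then $f_m^+\ge f_m+1/m$ on $\mathbb T$ with probability at least $2/3$.*

**Proof** W.o.p., all sets used below, including the unions, have between $1$ and $N$ points. We discard the complementary event. By (S1) and (S2), $\min(f_j^+-f_j)$ is nondecreasing in $j$. It therefore suffices to find $J,s$ with $J,1/s\le\ell^C$ such that, with probability at least $0.7$,

$$g_J^+\le g_J-s\quad\text{on }B_J.\tag{7}$$

For each $y\in B_J$ and $1\le j\le J$, we will choose a *pivot* $y_j\in B_j$ that depends only on the unprimed sets. Lowering $g_j$ by a specified amount $t$ at the pivot, and then running the unprimed iteration, will lower $g_J(y)$ by at least $s$. By monotonicity, (7) holds at $y$ as soon as one layer $j$ satisfies

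$$S_{A_j\cup A_j'}f_j(y_j)\le g_j(y_j)-t.\tag{8}$$

Given the unprimed sets, these events are independent over $j$.

*Case $\tau=0$.* For $y\in B_j$, put

$$F_y(x)=q(x,y)-f_j(x)=\max_{y'\in B_{j-1}}\{q(x,y)-q(x,y')+g_{j-1}(y')\}.$$

Given $v\in(0,1)$, call layer $j$ *good* if $\operatorname{dist}(B_j,B_{j-1})\ge v$ and $\operatorname{vol}\{F_y<g_j(y)\}\ge v$ for all $y\in B_j$.

Counting close pairs shows that the first condition fails with probability at most $\ell^Cv$. By Lemma 6, $V(t)=\operatorname{vol}\{F_y<t\}$ is almost surely continuous, so $\{x:V(F_y(x))<v\}$ has volume $v$. This set is independent of $A_j$, and the second condition fails at $y$ only if $A_j$ meets it. That also has probability at most $\ell^Cv$.

Choose $v$ to be a negative integer power of $\ell$ such that each layer is good with probability at least $0.95$, and set $J=\ell^4/v$. With probability at least $0.9$, at least half of the layers are good.

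Next consider the event that, for all $1\le j\le J$ and $x\in A_j$, the numbers

$$q(x,y')-g_{j-1}(y'),\qquad y'\in B_{j-1},$$

differ pairwise by more than $s$. Two points of one $B_{j-1}$ lie within $\sqrt s$ of each other with probability at most $\ell^C\sqrt s$. If no two do, Lemma 6 bounds the volume of offending points $x$ by $\ell^C\sqrt s$, and $A_j$ is independent of that set. The event thus fails with probability at most $J\ell^C\sqrt s$. Choose $s$ to be a negative power of $\ell$ making this at most $0.1$ and satisfying $2\sqrt dNL^{d-1}s/v\le v/2$.

Define the pivots backward from $y_J=y$. Let $x_j\in A_j$ attain $g_j(y_j)$, and let $y_{j-1}\in B_{j-1}$ attain $f_j(x_j)$. Suppose $g_{j-1}$ decreases weakly everywhere and by at least $s$ at $y_{j-1}$. The gaps ensure that $f_j(x_j)$ increases by at least $s$, so $g_j(y_j)$ decreases by at least $s$. By induction, the pivots work with $t=s$.

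In a good layer, Lemma 6 and the choice of $s$ give

$$\operatorname{vol}\{F_{y_j}<g_j(y_j)-s\}\ge v/2.$$

Any point of $A_j'$ in this set yields (8). The conditional probability that some $y\in B_J$ has no successful layer is at most $N\exp(-\ell^{-2}vJ/4)=Ne^{-\ell^2/4}$. Hence (7) has probability at least $3/4$.

*Case $0<\tau\le\tau_0:=s/(12J\log N)$*, with $s,J$ as above. By (6), each transform is within $\tau\log N$ of its zero-temperature version. Both $g_J$ and $g_J^+$ are therefore within $s/4$ of theirs, and (7) holds with $s/2$.

*Case $\tau>\tau_0$.* Put $v'=(\tau_0/(dL))^d$, redefine $J=\lceil\ell^4/v'\rceil$, and set $t=\tau/(4NJ)$. The gradient of $g_J(y)$ with respect to $g_j|_{B_j}$ is a row of a product of $2(J-j)$ stochastic matrices of Gibbs weights. Choose a pivot whose entry is at least $1/N$.

A perturbation of size at most $t$ changes all later values by at most $t$. It thus multiplies each Gibbs weight by at least $e^{-2t/\tau}$. The pivot's entry stays above $1/(eN)$, so we may take $s=t/(eN)$.

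Some $x\in A_j$ contributes at least $1/N$ of the sum defining $g_j(y_j)$. A point of $A_j'$ within $\tau/(\sqrt dL)$ of $x$ contributes at least $e^{-1}$ times as much. It lowers $g_j(y_j)$ by at least $\tau\log(1+1/(eN))\ge t$. The ball has volume at least $v'$, so (7) fails with conditional probability at most $Ne^{-\ell^2}$. □

Fix $K=\ell^{2p+18}$. The following flat iteration will serve as a local lower barrier.

**Algorithm 2** (Capped Poisson IPF). Let $A_k,B_k$ be independent Poisson processes on $\mathbb T$ with intensities $\lambda e^{3/\ell}$ and $\lambda e^{-3/\ell}$. Set

$$b_0=0,\qquad b_{k+1}=\min\{H,\;S_{B_k}S_{A_k}b_k\}.$$

**Lemma 2.** *Let $\tau\in[0,1]$ and $\lambda\ge1/\ell$, with $\tau\ge1/2$ if $\lambda>\ell^4$. Then w.o.p. $b_k\ge-H$ for all $k\le K$, and $b_K\ge H/4$.*

**Proof** Suppose first that $\lambda>\ell^4$. Let $I=\int e^{-q(x,y)/\tau}\mathrm dx\ge1/C$. At a fixed $y$, Chernoff's bound gives

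$$\sum_{x\in A_k}e^{-q(x,y)/\tau}\ge\lambda Ie^{2/\ell},\qquad\sum_{x\in B_k}e^{-q(x,y)/\tau}\le\lambda Ie^{-2/\ell},$$

except with probability $e^{-\ell^2/C}$. The logarithms of these sums are $\sqrt dL$-Lipschitz. Using a net of mesh $\ell^{-12}$, the bounds hold w.o.p. at every $y$ with $e^{\pm1/\ell}$ in place of $e^{\pm2/\ell}$. Hence $S_{B_k}S_{A_k}0\ge2\tau/\ell\ge1/\ell$, and $b_k\ge\min\{H,k/\ell\}$.

Now let $\lambda\le\ell^4$. With $S_\emptyset f=+\infty$, define $\widehat S_Af$ by clipping $S_Af$ first to $[f^q-\Delta,f^q+\Delta]$ and then to $[-H,H]$. This operator reverses order, is nonexpansive, decreases with $A$, and has admissible output. Any change of $A$ changes its output by at most $2\Delta$.

For $i=0,1,2,3$, take Poisson processes $A_k^i$ and $B_k^i$ of intensities $\lambda e^{i/\ell}$ and $\lambda e^{-i/\ell}$. Couple them so that $A_k^i$ increases with $i$ up to $A_k$, and $B_k^i$ decreases down to $B_k$. Set

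$$u_0^i=0,\qquad u_{k+1}^i=\widehat S_{B_k^i}\widehat S_{A_k^i}u_k^i.$$

Then $u_k^i$ is nondecreasing in $i$. W.o.p., each of these sets with $k<K$ has at most $N$ points and meets every ball of radius $\ell^3$. On that event, (6) shows that the first clipping is never active.

Apply Lemma 5 to $u_k^i(x)/(2\ell\Delta)$, as a function of all its points, with $\beta=1/\ell$. This gives

$$\mathbb P\big(u_k^i(x)\ge t\big)\,\mathbb P\big(u_k^{i+1}(x)\le t-2\ell^2\Delta\big)\le e^{-\ell}.$$

By translation invariance, neither factor depends on $x$. A net of mesh $\ell^3$ with at most $N$ points approximates the extrema of an admissible function within $\Delta$. With $R=3\ell^2\Delta\ll H$, we obtain

$$\mathbb P\big(\max u_k^i\ge t\big)\,\mathbb P\big(\min u_k^{i+1}\le t-R\big)\le N^2e^{-\ell}.\tag{9}$$

*Step 1: symmetry prevents a downward drift.* Let $v_j$ be the half-step iterates at level $0$, so that $v_{2k}=u_k^0$. Their half-step operators are independent and identically distributed. Since $\|v_1\|_\infty\le\Delta$, nonexpansiveness gives $\mathbb E\max v_{j+1}\le\mathbb E\max v_j+\Delta$. Since $q\ge0$, we also have $v_{j+1}\ge-\max v_j-\Delta$. Together these give $\mathbb E\max v_j\ge-\Delta$.

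As $v_j\le H$, it follows that

$$\mathbb P(\max v_j\ge-2\Delta)\ge\frac{\Delta}{H+2\Delta}\ge\ell^{-4}.$$

By (9), w.o.p.,

$$u_k^3\ge u_k^2\ge u_k^1\ge-2R\qquad\text{for all }k\le K.\tag{10}$$

*Step 2: the iteration rises somewhere.* Run levels $1$ and $2$ without clipping, and split time into $K/m\ge4mH$ blocks of length $m$. Apply Lemma 1 conditionally at the start of each block, with $A_k'=A_k^2\setminus A_k^1$. Removing points from $B_k^1$ only helps. The minimum difference between the two chains never decreases, and in each block it increases by at least $1/m$ with probability at least $1/2$. With probability at least $1/3$, at least a quarter of the blocks succeed, and the final difference is at least $H$.

On the other hand, suppose the w.o.p. events above hold and $u_k^2\le H/2$ for all $k\le K$. Each half-step increases the sup norm by at most $\Delta$, so no clipping occurs at levels $1$ and $2$. Their final difference is then at most $H/2+2R<H$.

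Consequently, $\max_{k\le K}\max u_k^2\ge H/2$ has probability at least $1/4$. Some deterministic $k_*\le K$ therefore satisfies $\mathbb P(\max u_{k_*}^2\ge H/2)\ge1/(4K)$.

*Step 3: it rises everywhere.* By (9), $u_{k_*}^3\ge H/2-R$ w.o.p. Apply this to the last $k_*$ iterations, and use (10) at time $K-k_*$. Monotonicity and nonexpansiveness give $u_K^3\ge H/2-3R\ge H/4$ w.o.p.

Finally, on these events $S_{A_k}u_k^3\le2R+\Delta<H$, so clipping can only raise this half-step. Also $u_{k+1}^3>-H$, so it is not clipped from below. Hence $u_{k+1}^3\le\min\{H,S_{B_k}S_{A_k}u_k^3\}$, and $b_k\ge u_k^3$ by induction. □

We return to $M$. Call $(c,\mu,\nu)$ *normalized with constant $C_0$* if:

- $c$ is continuous and $C_0^{-1}\operatorname{dist}^2\le c\le C_0\operatorname{dist}^2$;
- $c$ has $C^3$ norm at most $C_0$ on $\{\operatorname{dist}<1/C_0\}$;
- $\log\mu$ and $\log\nu$ have $C^1$ norm at most $C_0$.

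Put $\rho=\sqrt h$, so that $n\rho^d\ge1$. Call a batch *regular* if every ball of radius $\rho\ell^3$ contains at least $n\rho^d$ of its points.

**Lemma 3.** *Consider a normalized problem with $f_0=0$. Suppose*

$$\max\{C,\log^2(1/h)\}\le\ell\le h^{-1/C}\tag{11}$$

*for a sufficiently large $C$. All constants depend only on $M$ and $C_0$.*

*(a) Each batch is regular w.o.p. If the first two are regular, then $\|f_1\|_\infty\le2\ell^7h$.*

*(b) Fix $z_0\in M$. If $\log(\mu/\nu)(z_0)\ge10/\ell$, then $f_{K+1}(z_0)\ge h$ w.o.p. If $\log(\mu/\nu)(z_0)\le-10/\ell$, then $f_{K+1}(z_0)\le-h$ w.o.p.*

**Proof** Divide the cost and the potentials by $h$, so the temperature becomes $\tau=\varepsilon/h\le1$. By (S3), we may give every sample point mass $\omega=1/(n\rho^d)$. A batch then has mass $\rho^{-d}\le e^\ell$. By (11), $\rho$ is smaller than any fixed negative power of $\ell$ needed below.

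A ball of radius $\rho\ell^3/2$ contains at least $n\rho^d\ell^3/C$ points on average. Chernoff's bound and a net of at most $Ce^\ell$ points prove regularity w.o.p. For a regular batch, (6) gives

$$f\ge-t\text{ on }B(y,\rho\ell^3)\ \Rightarrow\ Sf(y)\le t+\ell^7,\qquad f\le t\text{ on }M\ \Rightarrow\ Sf\ge-t-\ell^7.\tag{12}$$

This proves (a). For (b), assume first that $\log(\mu/\nu)(z_0)\ge10/\ell$, and work on the event that all batches involved are regular.

*Charts.* Put $R_k=3(K-k+1)KL\rho$. Let $Z$ be a $\rho$-net of $B(z_0,R_0)$ containing $z_0$, with $|Z|\le\ell^C$. For $z\in Z$, normalization provides a linear map $E_z:\mathbb R^d\to T_zM$, uniformly bounded together with its inverse, such that

$$c(\exp_zE_zu,\exp_zE_zv)=\tfrac12|u-v|^2+O(|u|^3+|v|^3).$$

Identify $\mathbb T$ with the cube $[-L/2,L/2)^d$. With $\theta=1+\ell^{-2}$, define

$$x_z(\xi)=\exp_z(\rho E_z\xi/\theta),\qquad y_z(\zeta)=\exp_z(\rho\theta E_z\zeta).$$

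Expanding the square gives

$$h^{-1}c(x_z(\xi),y_z(\zeta))=\tfrac12|\xi-\zeta|^2-P(\xi)+Q(\zeta)+O(\rho L^3),\tag{13}$$

where $P(\xi)=(1-\theta^{-2})|\xi|^2/2$ and $Q(\zeta)=(\theta^2-1)|\zeta|^2/2$. The penalty $P$ will let us join neighboring charts.

*Coupling.* Set $\lambda_z=n\rho^d|\det E_z|\sqrt{\mu(z)\nu(z)}\ge1/C$. If $\tau<1/2$, then $h<2n^{-2/d}$ and $\lambda_z\le C$. Thus Lemma 2 applies with $\lambda=\lambda_z$.

In these charts, $n\mu$ has density at least $\lambda_ze^{4/\ell}$ and $n\nu$ has density at most $\lambda_ze^{-4/\ell}$. Extend each batch to an infinite independent sequence. Keep an initial segment of independent Poisson length, with mean $ne^{-1/\ell}$ for $\mu$ and $ne^{1/\ell}$ for $\nu$. Since $n\ge\ell^4$, w.o.p. the first length is at most $n$ and the second is at least $n$.

Pull these Poisson processes back to the cube, thin the first, and add points to the second. For each $z$, this produces the inputs $A_k^z,B_k^z$ of Algorithm 2. W.o.p., $x_z(A_k^z)$ is contained in the $k$th $\mu$-batch, and $y_z(B_k^z)$ contains every point of the $k$th $\nu$-batch in the chart.

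Give these points mass $\omega$ too, which leaves the iterates $b_k^z$ unchanged. W.o.p., the conclusions of Lemma 2 hold for all $z\in Z$, and every $A_k^z$ gives mass at least $1$ to every ball of radius $\ell^3$. In particular, $\tilde b_k^z:=S_{A_k^z}b_k^z\le2H$. No independence between different $z$ is needed.

*Induction.* On these events, we claim that for $k\le K$,

$$f_k(x_z(\xi))\ge b_k^z(\xi)-P(\xi)-k/K\qquad\text{for }z\in Z\cap B(z_0,R_k),\ |\xi|\le L/8.\tag{14}$$

This holds at $k=0$. Assume it at some $k<K$. Since $P\le1$ at points within distance $\rho$ of a center, we have $f_k\ge-H-2$ on $B(z_0,R_k-\rho)$.

Fix $z\in Z\cap B(z_0,R_{k+1})$. Then $f_k\ge-H-2$ on $B(z,2KL\rho)$. For $|\xi|>L/8$ we have $P(\xi)\ge\ell^{18}/128\ge2H+2$, while $b_k^z\le H$. So for this $z$, inequality (14) holds on the whole cube. Moreover, (12) gives

$$g_k\le2H\ \text{ on }B(z,KL\rho),\qquad g_k\le2K\ell^7\ \text{ on }M.\tag{15}$$

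Let $|\zeta|\le L/4$. Points $\xi\in A_k^z$ at torus distance at least $L/8$ from $\zeta$ satisfy $q(\xi,\zeta)-b_k^z(\xi)\ge3H$. The deletion rule removes them from $\tilde b_k^z(\zeta)$. For the remaining points, the torus and Euclidean distances agree, and their images belong to the true batch. By (S2), (13) and (14),

$$g_k(y_z(\zeta))\le\tilde b_k^z(\zeta)+Q(\zeta)+(k+\tfrac12)/K,\tag{16}$$

because $C\rho L^3+e^{-\ell}\le1/(2K)$.

Now let $x=x_z(\xi)$ with $|\xi|\le L/8$. If $f_{k+1}(x)\ge H$, then (14) holds at $k+1$. Otherwise, consider a batch point $y$ outside $y_z(\{|\zeta|\le L/4\})$. Its rescaled cost is at least $L^2/C$, and at least $K^2L^2/C$ if $y\notin B(z,KL\rho)$. By (15), $h^{-1}c(x,y)-g_k(y)\ge2H$, so the deletion rule removes all such points from $f_{k+1}(x)$.

The remaining points belong to $y_z(B_k^z)$. Using (13), (16) and $|\xi-\zeta|^2/2\ge q(\xi,\zeta)$, we get

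$$f_{k+1}(x)\ge S_{B_k^z}\tilde b_k^z(\xi)-P(\xi)-(k+1)/K.$$

This proves (14). Taking $k=K$ and $z=z_0$, we conclude that w.o.p.

$$f_K\ge H/5\quad\text{on }B(z_0,\rho\ell^3).\tag{17}$$

Apply (17) to the $K$ iterations that follow $f_1\ge-2\ell^7$. This gives $f_{K+1}(z_0)\ge H/5-2\ell^7\ge1$.

If instead $\log(\mu/\nu)(z_0)\le-10/\ell$, exchange the two variables. The passage from $g_0\ge-\ell^7$ to $g_K$ consists of $K$ iterations for the exchanged problem. Thus $g_K\ge H/5-\ell^7$ on $B(z_0,\rho\ell^3)$, and (12) gives $f_{K+1}(z_0)\le-1$. Multiplying by $h$ proves (b). □

For the problem in Theorems 1 and 2, subtract $f_\star$ and $g_\star$ from the cost and from the respective iterates, and change the second variable by $\Theta$. This commutes with (3). We obtain the *reduced problem*, which is normalized, has $\mu=\nu$ and $f_\star=0$, and has a cost that is Lipschitz everywhere and smooth near the diagonal.

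The Hessian $\nabla_{xx}^2c$ on the diagonal defines a Riemannian metric $\mathsf G$. Let

$$\mathcal Lw=\mu^{-1}\operatorname{div}(\mu\,\mathsf G^{-1}\nabla w).$$

This weighted Laplacian is self-adjoint in $L^2(\mu)$. Write $\mathcal T$ for the composition of $K+1$ iterations.

**Lemma 4.** *For every sufficiently small $r>0$, there is a smooth symmetric $W$ on $M\times M$, with $\|W\|_{C^1}\le r$, that has the following property. If $\ell\ge r^{-C}$ and (11) holds, then with probability at least $1-h^{-C}e^{-\ell}$,*

$$\mathcal T[W(\cdot,z)](x)\le W(x,z)-\tfrac h2,\qquad\mathcal T[-W(\cdot,z)](x)\ge-W(x,z)+\tfrac h2\tag{18}$$

*for all $x,z$ with $\operatorname{dist}(x,z)\ge r$.*

**Proof** Let $p_t$ be the heat kernel of $\mathcal L$ with respect to $\mu$. It is symmetric and satisfies $p_t(x,z)\le Ct^{-d/2}e^{-\operatorname{dist}(x,z)^2/(Ct)}$ for $t\le1$ (Grigor'yan, 2009). Set

$$\Gamma(x,z)=-\int_{r^3}^\infty\big(p_t(x,z)-1\big)\,\mathrm dt.$$

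For small $r$, we have $\mathcal L_x\Gamma=p_{r^3}-1\le-1/2$ whenever $\operatorname{dist}(x,z)\ge r$. The eigenfunction expansion, elliptic regularity and Weyl's law give $\|\Gamma\|_{C^5}\le r^{-C_1}$ for some $C_1$.

Take $\eta=r^{2C_1+1}$ and $W=\eta\Gamma$. Then $\|W\|_{C^5}\le r$ and $\|W\|_{C^5}^2\le\eta r$. Apply Lemma 7 to $w=\pm W(\cdot,z)$. At distance at least $r$ from $z$, the function $\log(\mu/\nu_w)$ is at most $-\eta/4$ for the plus sign and at least $\eta/4$ for the minus sign.

For $\ell\ge40/\eta$, Lemma 3 therefore gives (18) w.o.p. at each fixed pair, with $h$ in place of $h/2$. By (S1), both sides are $C$-Lipschitz in $(x,z)$. A union bound over an $h/C$-net of $\{\operatorname{dist}\ge r\}$ completes the proof. □

**Proof of Theorem 1** Work in the reduced problem, and let $\Lambda$ be the Lipschitz constant of its cost. Take $r=\delta/C\le\delta/(\Lambda+4)$ small enough for Lemma 4, and set

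$$\ell=\big\lceil\max\{r^{-C},\log^2(1/h)\}\big\rceil.$$

If the exponent in $h\le\delta^C$ is large enough, then (11) holds and $2(2K+3)\rho\ell^4\le r$.

Consider a block of $K+1$ iterations taking $f$ to $f'=\mathcal Tf$. Suppose (18) holds, and that the batches of the block and of the preceding iteration are regular. By (6), on a regular batch the transform of a $\Lambda$-Lipschitz function differs from its $c$-transform by at most

$$2\Lambda\rho\ell^3+\varepsilon d\log(1/\rho)\le\rho\ell^4.$$

Let $g$ be the half-step preceding $f$. Since $g^{ccc}=g^c$, both $f$ and $f'$ are within $(2K+3)\rho\ell^4$ of $g^c$. Hence

$$\|f'-f\|_\infty\le r.\tag{19}$$

Define

$$\Phi(f)=\max_{x,z}\{f(x)-f(z)-W(x,z)\},\qquad t=\max\{\Phi(f),(\Lambda+3)r\}.$$

For each $z$, we have $f\le f(z)+W(\cdot,z)+t$. Applying $\mathcal T$ and (18) gives

$$f'(x)\le f(z)+W(x,z)+t-h/2\tag{20}$$

when $\operatorname{dist}(x,z)\ge r$. For closer pairs, (19) gives $f'(x)\le f(z)+(\Lambda+1)r$. This also implies (20), because $|W|\le r$ and $h\le r$.

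Now fix $x$. By (20) and the symmetry of $W$,

$$f\ge f'(x)-W(\cdot,x)-t+h/2\quad\text{on }M.$$

Applying $\mathcal T$ and the second inequality in (18) gives $f'(x)-f'(z)-W(x,z)\le t-h$ when $\operatorname{dist}(x,z)\ge r$. For closer pairs, the left side is at most $(\Lambda+1)r$. Therefore

$$\Phi(f')\le\max\{\Phi(f),(\Lambda+3)r\}-h.\tag{21}$$

After any one iteration, $\Phi\le\Lambda\operatorname{diam}M+1$. Apply (21) to the last $\lceil C/h\rceil$ blocks before time $k$. The assumed lower bound on $k$ leaves room for these blocks and one earlier iteration. We obtain $\Phi(f_k)\le(\Lambda+3)r$, so $\operatorname{osc}f_k\le\delta$. The total failure probability, including regularity of the $k$th $\mu$-batch, is at most $h^{-C}e^{-\ell}\le h^{10}$.

Finally, let $\varepsilon=0$ and let $x_i$ attain $g_k(y)$. Comparison with a sample within $\rho\ell^3$ of $y$ gives $c(x_i,y)\le\delta+Ch\ell^6\le C\delta$ for the reduced cost. Inequality (5) proves the last assertion. □

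**Proof of Theorem 2** Fix a nonconstant $w$ small enough for Lemma 7. Take $f_0=f_\star+w$ and $\delta_0=\operatorname{osc}(w)/2$. In the normalized problem $(c_w,\mu,\nu_w)$ the iteration starts from $0$, and it suffices to show $\|f_k\|_\infty\le\delta_0/2$. If $T_j$ denotes the $j$th iteration, nonexpansiveness gives $\|f_k\|_\infty\le\sum_{j<k}\|T_j0\|_\infty$.

In case 1, $T_j0=0$ when $\varepsilon=0$. For $0<\varepsilon\le1$, the integral of $e^{-c_w/\varepsilon}$ against either marginal is uniformly comparable to $\varepsilon^{d/2}$. Thus $\|T_j0\|_\infty\le C\varepsilon$, which suffices.

In the other cases take $\ell=\lceil\log^2(1/h)\rceil$. All batches involved are regular with probability at least $1-h^{10}$.

In case 2, the triple-transform identity on the two fixed batches shows that the zero-temperature iterates satisfy $f_k=f_1$ for $k\ge1$. Regularity gives $\|f_1\|_\infty\le Ch\ell^6$. The iterates at temperature $\varepsilon$ differ from these by at most $2k\varepsilon\log n$.

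In case 3, Lemma 3(a) gives $\|f_k\|_\infty\le2k\ell^7h\le C/\log(1/h)$. □

**Proof of Corollary 1** Let $T=S_\nu S_\mu$, and let $\Lambda$ be the Lipschitz constant of $c$. Exact IPF increases $J_\varepsilon$, so its supremum can be taken over $\Lambda$-Lipschitz functions. For such a function, (6) on a ball of radius $\varepsilon$ gives

$$f^c\le S_\mu f\le f^c+\varepsilon\log(C\varepsilon^{-d}),\tag{22}$$

where the last term is $0$ at $\varepsilon=0$. Also $|J_\varepsilon(f)-J_\varepsilon(f')|\le\operatorname{osc}(f-f')$. In particular, $\mathrm{Gap}_\varepsilon(f_k)\le C$ for $k\ge1$, and we may assume $n$ is large. Set $\gamma=1/(20d)$.

If $\varepsilon\le n^{-\gamma}$, apply Theorem 1 with $\delta=n^{-a}$. Since $n^{-2/d}\le h\le2n^{-\gamma}$, its hypotheses hold for small $a>0$. By (22), the expected gap is at most $\delta+\varepsilon\log(C\varepsilon^{-d})+Ch^{10}\le Cn^{-a}$.

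If $\varepsilon>n^{-\gamma}$, we use the argument of Dvurechensky et al. (2018). The gradient of the concave functional $J_\varepsilon$ at $f$ is $\mu-\mu_f$, where $\mu_f=e^{(f-Tf)/\varepsilon}\mu$ is a probability measure. For $\Lambda$-Lipschitz $f$, concavity and Jensen's inequality give

$$\mathrm{Gap}_\varepsilon(f)\le C\|\mu-\mu_f\|_{\mathrm{TV}},\qquad J_\varepsilon(Tf)-J_\varepsilon(f)\ge\varepsilon\,\mathrm{KL}(\mu|\mu_f).$$

Pinsker's inequality then yields $\mathrm{Gap}_\varepsilon(T^jf)\le C/(\varepsilon j)$.

By (22), the function $x\mapsto e^{(f(x)+S_\mu f(y)-c(x,y))/\varepsilon}$ is at most $Cn^{1/20}$, and its $\mu$-mean is $1$. Apply Hoeffding's inequality conditionally on the past, on a net of mesh $n^{-1/3}$. Each sampled transform is within $Cn^{-1/3}$ of the exact one, except with probability $Ce^{-n^{1/5}}$. Comparing the last $j=\lceil n^{2\gamma}\rceil$ iterations with exact IPF gives

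$$\mathbb E\,\mathrm{Gap}_\varepsilon(f_k)\le\frac C{\varepsilon j}+Cjn^{-1/3}\le Cn^{-\gamma}.\qquad\square$$

### A.1. Auxiliary Results

Write $\Pi_\alpha$ for a Poisson process with intensity measure $\alpha$. For a function of finite point configurations, write $D_xF(\chi)=F(\chi+\delta_x)-F(\chi)$.

**Lemma 5.** *Let $\alpha$ be a finite measure on a disjoint union $E_+\cup E_-$, and let $\beta>0$. Set $\alpha'=e^{\beta}\alpha$ on $E_+$ and $\alpha'=e^{-\beta}\alpha$ on $E_-$. Let $F$ be bounded and measurable, with $D_xF\in[0,\beta]$ for $x\in E_+$ and $D_xF\in[-\beta,0]$ for $x\in E_-$. Then for all $t,r$,*

$$\mathbb P\big(F(\Pi_\alpha)\ge t\big)\,\mathbb P\big(F(\Pi_{\alpha'})\le t-r\big)\le e^{-r}.$$

**Proof** Set $V_s(\chi)=-\log\mathbb Ee^{-F(\chi+\Pi_{s\alpha'})}$. The increments $D_xV_s$ lie in the same intervals as $D_xF$. All functions are bounded and all jump rates are finite, so we may differentiate:

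$$\partial_sV_s=\int(e^{D_xV_s}-1)\,e^{-D_xV_s}\,\alpha'(\mathrm dx)\ge\int(e^{D_xV_s}-1)\,\alpha(\mathrm dx).$$

The inequality holds because on $E_+$ the first factor is nonnegative and $e^{-D_xV_s}\alpha'\ge\alpha$, while on $E_-$ both relations are reversed. Consequently,

$$\frac{\mathrm d}{\mathrm ds}\,\mathbb Ee^{V_s(\Pi_{(1-s)\alpha})}=\mathbb E\Big[e^{V_s}\Big(\partial_sV_s-\int(e^{D_xV_s}-1)\,\alpha(\mathrm dx)\Big)\Big]\ge0.$$

Comparing $s=0$ with $s=1$ gives $\mathbb Ee^{F(\Pi_\alpha)}\,\mathbb Ee^{-F(\Pi_{\alpha'})}\le1$. Apply Markov's inequality to each factor. □

**Lemma 6.** *For distinct $y,y'\in\mathbb T$ and any interval $I$,*

$$\operatorname{vol}\{x:q(x,y)-q(x,y')\in I\}\le\frac{2\sqrt d\,L^{d-1}|I|}{\operatorname{dist}(y,y')}.$$

**Proof** In some coordinate, the circular distance $u$ between $y$ and $y'$ is at least $\operatorname{dist}(y,y')/\sqrt d$. Along that coordinate, the function is affine on two arcs, with slopes of absolute values $u$ and $L-u\ge u$. Integrate over the other coordinates. □

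**Lemma 7.** *In the reduced problem, let $w$ be smooth with $\|w\|_{C^5}$ sufficiently small. Then $c(\cdot,y)-w$ has a unique minimizer $\sigma(y)$, and $\sigma$ is a diffeomorphism. Define*

$$c_w(x,\sigma(y))=c(x,y)-w(x)-w^c(y),\qquad\nu_w=\sigma_\#\mu.$$

*The problem $(c_w,\mu,\nu_w)$ is normalized with a constant independent of $w$, and*

$$\|\log(\mu/\nu_w)-\mathcal Lw\|_\infty\le C\|w\|_{C^5}^2.$$

*If $f_k$ are iterates for the reduced problem, then $f_k-w$ are iterates for $(c_w,\mu,\nu_w)$.*

**Proof** Since $c\ge\operatorname{dist}^2/C$, every minimizer lies within $C\|w\|_\infty^{1/2}$ of $y$. On a coordinate ball of fixed radius about $y$, the function $c(\cdot,y)-w$ is uniformly convex. Outside that ball, it exceeds its minimum by a fixed amount. This proves uniqueness and the quadratic lower bound for $c_w$.

The equation $\nabla_xc(x,y)=v$ has the smooth local solution $x=y+\mathsf G(y)^{-1}v+O(|v|^2)$. Substituting $v=\nabla w(x)$ and applying the implicit function theorem gives $\|\sigma-\mathrm{id}\|_{C^4}\le C\|w\|_{C^5}$ and

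$$\sigma(y)=y+\mathsf G^{-1}\nabla w(y)+O(\|w\|_{C^5}^2)\quad\text{in }C^1.$$

Thus $\sigma$ is a diffeomorphism. Since $w^c(y)=c(\sigma(y),y)-w(\sigma(y))$, the cost $c_w$ has uniform $C^3$ bounds near the diagonal. It is bounded, nonnegative and zero on the diagonal, which gives the quadratic upper bound.

The change-of-variables formula reads $\nu_w(\sigma(y))\det D\sigma(y)=\mu(y)$. It gives the $C^1$ bound on $\log\nu_w$, and

$$\log\frac{\mu}{\nu_w}(\sigma(y))=\log\frac{\mu(\sigma(y))}{\mu(y)}+\log\det D\sigma(y)=\mathcal Lw(y)+O(\|w\|_{C^5}^2).$$

Replacing $\mathcal Lw(y)$ by $\mathcal Lw(\sigma(y))$ costs another error of the same order. The last assertion follows by substituting the definition of $c_w$ into (2). □
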